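# Root-n Causal Inference for Functional Treatments: A Threshold at One Quarter of a Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies with wearable sensors ask how an outcome would change if a whole trajectory of behavior were shifted. Existing nonparametric inference for such effects assumes that regressions on an entire curve converge quickly, and it restricts feedback between treatment and confounders. We determine when root-$n$ inference is possible. If the curves have smoothness $H$ and the two nuisance functionals are analytic, the minimax error for a stochastic policy effect is $n^{-\min(1/2,\,2H)+o(1)}$. For $H>1/4$ we construct an efficient weighting estimator that needs no positivity assumption and no nuisance estimates. It allows treatment and confounders to affect each other in continuous time through their entire histories. For $H<1/4$ no estimator is root-$n$ consistent, even if the curve being adjusted for has a known Gaussian law. The threshold moves to $H=1/2$ when the outcome regression is unrestricted. With only finitely many derivatives on the nuisance functionals, the minimax rate is logarithmic.

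## 1 Introduction

An accelerometer records a person's activity as a curve over the day. To learn whether more activity at a given hour improves health, one must adjust for activity at other hours, and for confounders such as fatigue that are curves themselves. The adjustment variable is therefore infinite dimensional, and part of it may respond to the treatment.

Barnard et al. (2026) define a causal effect in this setting by exponentially tilting one basis coefficient of the treatment, given the rest of the curve. Like the policies of Kennedy (2019), Díaz and Hejazi (2020) and Schindl et al. (2026), theirs needs no positivity assumption for identification. Their inference assumes that a conditional density given a curve is estimated at rate $o(n^{-1/4})$. Jiang et al. (2026) make a related rate assumption for deterministic policies. Yet regression on a curve has slower than polynomial minimax rates under finite smoothness (Mas, 2012; Adcock et al., 2025). This leaves open when any estimator of these effects can be root-$n$ consistent in a nonparametric model.

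Feedback is a second difficulty. Ying (2024) identifies effects under continuous-time feedback, and both Barnard et al. and Jiang et al. report that estimators for functional treatments are lacking. Existing efficient continuous-time estimators concern treatments that change at finitely many times, and they also rely on nuisance rates (Rytgaard et al., 2022; Zhao et al., 2026).

We address both problems. For curves of smoothness $H$, where Brownian motion has $H=1/2$, we prove the following.

| Nuisance functionals | Minimax error |
|---|---|
| Both analytic | $n^{-\min(1/2,\,2H)+o(1)}$ |
| Treatment analytic, outcome unrestricted | $n^{-\min(1/2,\,H)+o(1)}$ |
| Both with $r$ bounded derivatives | of order $(\log n)^{-2rH}$ |

The upper bounds hold for the policy of Barnard et al., for sequences of such policies, and for policies acting in continuous time. In the first row the estimator is efficient whenever $H>1/4$. For $1/4<H<1/2$, it is efficient although no density estimator can meet the $n^{-1/4}$ requirement uniformly.

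The closest finite-dimensional result is the threshold $d/4$ for the average Hölder smoothness of two nuisance functions of $d$ covariates (Robins et al., 2009; Liu et al., 2017). Our threshold concerns the smoothness of the *data*. The link comes from approximation theory. Sharpening Cohen and DeVore (2016), Li and Zhang (2026) show that holomorphic maps preserve the decay exponent of Kolmogorov widths. Our Lemma 1(a) is a version of that principle for unbounded random curves, with explicit features. Polynomial regression rates under analytic-type conditions appear in Jirak et al. (2025) and Hoang et al. (2026). Our contributions are the estimator, which attains the product of two approximation errors at dimension nearly $n$ under continuous feedback, and the matching lower bounds for causal effects.

## 2 Background and rationale

### 2.1 Notation

We observe $n$ independent and identically distributed subjects, with outcomes $|Y|\le1$. Put $\ell=\log n$ and fix a bound $\kappa\ge1$. Constants $c,C$ and $o(1)$ terms may depend on the fixed parameters of the model and policy, but are uniform over laws. All statements are for sufficiently large $n$. For matrices, $M^\circ$ is $M$ with its diagonal set to zero, $M_I$ is a principal submatrix, and $\odot$ is the entrywise product.

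### 2.2 Smoothness of curves

A *history* $Z$ collects the covariates and curves to be adjusted for. It takes values in a separable Banach space $\mathcal Z$. We are given nested subspaces $\{0\}=E_0\subset E_1\subset\cdots$ with $\dim E_J\le J$, such as trigonometric polynomials.

- (**C1**: Curve smoothness $H>0$) For all $J\ge1$ and $u\ge1$,
$$P\{\operatorname{dist}(Z,E_{J-1})>\kappa uJ^{-H}\}\le\kappa e^{-uJ}.$$

Every law on a Hölder or Sobolev ball of order $H$ satisfies C1 for standard choices of $E_J$. So does a centered Gaussian process whose covariance is dominated by $C\operatorname{diag}(j^{-1-2H})$ in a known orthonormal basis. In that case the residual has mean norm $O(J^{-H})$ and largest directional variance $O(J^{-1-2H})$, and Gaussian concentration applies. In the language of principal components, C1 bounds the variance left after $J$ terms by $CJ^{-2H}$. It requires neither independent scores nor a density.

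### 2.3 Smoothness of nuisance functionals

We call a functional $F$ of $Z$ *analytic* if its Fréchet derivatives satisfy
$$\|D^kF(z)\|\le\kappa^{k+1}k!\qquad(k\ge0)$$
at every $z$ within distance $1/\kappa$ of the support of $Z$. We call it *$r$-smooth* if this holds for $k\le r$, where $r\geq1$ is an integer. The case $r=1$ corresponds to the Lipschitz condition of Barnard et al.

An analytic functional may depend on all coordinates and have interactions of all orders. By Cauchy's estimate and polarization, a bounded holomorphic function on a tube $\{\|\operatorname{Im}z\|<c\}$ is analytic. After enlarging $\kappa$, both classes are closed under products, and under quotients with denominators bounded away from zero.

## 3 Causal estimands for functional treatments

We study the functionals that identify policy means when there is no unmeasured confounding.

### 3.1 Window policies

Consider $S$ time windows, with $S$ fixed. In window $j$, let $B_j\in[-1,1]$ be the treatment coefficient along a chosen basis function. Let $Z_j$ be the history conditioned on, which includes $(Z_{j-1},B_{j-1})$. The policy tilts the conditional law of $B_j$ by $g_j=\exp(\delta_jB_j-|\delta_j|)$. Define
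$$\pi_j=E(g_j\mid Z_j),\qquad w_j=\prod_{i\le j}\frac{g_i}{\pi_i},\qquad v_j=\frac{E(g_jv_{j+1}\mid Z_j)}{\pi_j},\qquad v_{S+1}=Y.$$
The estimand and its influence function are
$$\mu=E(w_SY),\qquad \varphi=w_SY-\mu-\sum_{j=1}^Sv_j(w_j-w_{j-1}).\tag{1}$$
We call $\pi_j$ the treatment nuisance and $v_j$ the outcome nuisance. The bound $\pi_j\ge e^{-2|\delta_j|}$ is automatic.

With $S=1$, the two estimands of Barnard et al. correspond to their two conditioning sets. If their conditional density $f(b\mid z)$ and the regression $E(Y\mid B_1=b,Z_1=z)$ are analytic in $z$ uniformly in $b$, then so are $\pi_1$ and $v_1$.

### 3.2 Continuous-time policies

Let $(\mathcal F_t)_{0\le t\le1}$ be the observed filtration, including time-varying confounders, with $Y$ known at time 1. The analyst chooses an observed adapted process $U$. The main example is $U_t=\int_0^t\gamma_u\,dA_u$, where $A$ is the treatment and $\gamma$ sets the timing and strength of the policy.

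- (**C2**: Bounded dynamics) We have $U_t=\int_0^tb_u\,du+N_t$, where $b$ is progressively measurable and $N$ is a martingale with $N_0=0$. Moreover $|b_t|\le\kappa$, $d\langle N\rangle_t\le\kappa\,dt$, $-1\le\Delta N_t\le\kappa$, and
$$\int_0^1E(b_t-b_{\lfloor Kt\rfloor/K})^2dt\le\kappa/K\quad\text{for every integer }K\ge1.$$

Let $w=\mathcal E(N)$ be the stochastic exponential, so that $dw_t=w_{t-}dN_t$. The policy replaces $P$ by $w_1P$. By Girsanov's theorem, it adds $\gamma\,d\langle A\rangle$ to the drift of a continuous treatment, and multiplies the intensity of a jump of size $x$ by $1+\gamma x$. This law is causal when the intervention leaves the other mechanisms unchanged (Røysland, 2011). No lower bound on volatility or intensity is imposed.

Put $V_t=E\{\mathcal E(N-N_{\cdot\wedge t})_1Y\mid\mathcal F_t\}$ and $G_t=E(w_1Y\mid\mathcal F_t)=w_tV_t$. Then
$$\mu=E(w_1Y),\qquad\varphi=w_1Y-\mu-\int_0^1G_{t-}\,dN_t.\tag{2}$$
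For $t<1$, the treatment nuisance $b_t$ and the outcome nuisance $V_t$ are regarded as functionals of an $\mathcal F_t$-measurable history $Z_t$.

For either type of policy, C1 is imposed on every history, with subspaces that may vary over time. We also use the following conditions.

- (**C3**) Every treatment nuisance is analytic.
- (**C4**) Every outcome nuisance is analytic.

### 3.3 A diffusion model with feedback

These conditions can be checked from the dynamics. Let $\Xi_t\in\mathbb R^d$ have the treatment $A_t$ as its first coordinate and confounders as the others. With a baseline covariate $X$, possibly a curve, suppose that
$$d\Xi_t=c_t(Z_t)\,dt+dW_t,\qquad \Xi_0=0,\qquad Z_t=(X,\Xi_t,\Xi1_{[0,t]}).$$
Here $W$ is Brownian motion and the past path carries the $L^2$ norm. Take $U=\int\gamma\,dA$ with $\gamma$ deterministic and Lipschitz.

**Proposition 1.** *Let $X$ satisfy C1 with $H\le1/2$. Suppose that $c_t$ is uniformly Lipschitz in $t$, and uniformly bounded and holomorphic on a fixed tube. Then C1–C3 hold with exponent $H$. If $m(z)=E(Y\mid Z_1=z)$ is also bounded and holomorphic on that tube, then C4 holds.*

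A bounded finite-dimensional $X$ gives $H=1/2$. Each coordinate may depend on the whole past of every other coordinate.

## 4 Estimation

The estimator is a weighted mean of outcomes. It has two tuning parameters, an integer $s\le\ell$ and a number $\tau\in(0,1/4]$. All selections below are made measurably.

### 4.1 Features of the history

At a given time, we build an ordered list of vectors in $\mathbb R^n$ from the current histories.

1. Choose $\lceil e^s\rceil$ centers, or all histories if there are fewer, by repeatedly taking the history farthest from those already chosen (Gonzalez, 1985). Assign each subject to the nearest center.
2. Let $P_lz$ be a nearest point to $z$ in $E_{2^ls}$. Put $z^{[0]}=P_0z$ and $z^{[l]}=P_lz-P_{l-1}z$. Give *depth* $l$ to each coordinate of $z^{[l]}$ in a basis of $E_{2^ls}$.
3. Form every product of a cluster indicator and a monomial of degree at most $s$ in these coordinates. Order the products by the total depth of their factors and keep the first $n$, padding with zeros if necessary.

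### 4.2 Redistribution weights

Given the features and a vector $w\in\mathbb R^n$, we construct a symmetric block diagonal matrix $M(w)$. Let $\lambda_i$ be the smallest element of $\{1,2,4,\dots\}$ that is at least $|w_i|$, and group subjects by $\lambda_i$. For each group, start with $D$ equal to the group.

1. Let $m=|D|$. Apply Gram–Schmidt to the features restricted to $D$, and complete the result to an orthonormal basis $q_1,\dots,q_m$. Set
$$\Gamma=\sum_{j=1}^m\max\{1,\tau m/(4j)\}^2q_jq_j^\top .$$
2. Starting from $I=D$, delete one at a time any $i$ with $\{(\Gamma_I)^{-1}\}_{ii}<1-\tau$. When there is none, put $R=(\Gamma_I)^{-1}$.
3. Solve $(R\odot R)y=w_I$ and set $M_I=R\operatorname{diag}(y)R$. Repeat with $D\setminus I$ until no subject remains.

For a continuous-time policy, let $K=n^2$, $h=1/K$ and $t_k=kh$. Start from $\hat w_0=(1,\dots,1)^\top$. Using the features at time $t_k$, set
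$$\hat w_{k+1}=\hat w_k+M(\hat w_k)(U_{t_{k+1}}-U_{t_k}),\qquad\hat\mu=\frac1n\sum_{i=1}^n\hat w_{K,i}Y_i,\tag{3}$$
where $U_t$ now denotes the vector over subjects.

The diagonal of $M(w)$ is $w$, which makes each subject follow the policy. The other entries cancel the unknown drift. The bias from one step is close to $hV^\top Mb/n$. Since $M$ nearly annihilates the leading features on both sides, this is a product of two approximation errors.

The update is related to Efron's (1967) redistribution algorithm and to the weight equations of Ryalen et al. (2019). The linear system in step 3 is borrowed from variance estimation (Hartley et al., 1969).

For a window policy, we create an artificial exit process. Given the data, draw independent $\iota_j\sim\operatorname{Bernoulli}(g_j)$. If $j$ is the first index with $\iota_j=0$, the subject exits at an independent uniform time in $((j-1)/S,j/S)$. Apply (3) with $U_t=-1\{\text{exit by }t\}$ and outcome $Y\prod_j\iota_j$. During the $j$th interval, compute the features from $Z_j$ among the remaining subjects, and set them to zero for the others. Define $\hat\mu$ as the average over $n$ independent repetitions.

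### 4.3 Rates and efficiency

**Theorem 1.** *Consider a window policy, or a continuous-time policy satisfying C2, and assume C1. In (a) and (b), take $s=\lceil\ell/\sqrt{\log\ell}\rceil$ and $\tau=1/\ell$.*

*(a) Under C3 and C4, $E|\hat\mu-\mu|\le Cn^{-1/2}+n^{-2H+o(1)}$. If $H>1/4$, then uniformly over the model,*
$$\sqrt n\,E\Big|\hat\mu-\mu-\frac1n\sum_{i=1}^n\varphi_i\Big|\to0 .$$
*Hence $\sqrt n(\hat\mu-\mu)$ converges in law to $N(0,\operatorname{Var}\varphi)$, and $\operatorname{Var}\varphi$ is the nonparametric efficiency bound.*

*(b) Under either C3 or C4 alone, $E|\hat\mu-\mu|\le Cn^{-1/2}+n^{-H+o(1)}$.*

*(c) If both nuisances are $r$-smooth, the choices $s=\lfloor c\ell\rfloor$ and $\tau=1/4$ give $E|\hat\mu-\mu|\le C\ell^{-2rH}$.*

All proofs are in supplementary Section S1. The tuning in (a) and (b) does not use $H$. By Proposition 1, part (a) gives efficient estimation in the diffusion model whenever $H>1/4$.

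The effect $\mu-E(Y)$ is estimated by subtracting the sample mean. In the efficient case, a confidence interval needs no estimate of $\varphi$. Split the sample into a fixed number of equal batches and use the Student interval of the batch estimates. It is asymptotically valid whenever the limiting variance is positive.

## 5 Lower bounds

Let $\mathcal Z$ be a Hilbert space with orthonormal basis $e_1,e_2,\dots$, and let $E_J=\operatorname{span}(e_1,\dots,e_J)$. Consider the policy of Barnard et al., so that $S=1$ and $\delta_1=\delta\ne0$. Take $\kappa$ sufficiently large, and write $\mathcal R_n=\inf_{\hat\mu}\sup_PE|\hat\mu-\mu(P)|$.

**Theorem 2.** *Over laws satisfying C1:*

*(a) under C3 and C4, $\mathcal R_n=n^{-\min(1/2,\,2H)+o(1)}$;*

*(b) under C3 alone, $\mathcal R_n=n^{-\min(1/2,\,H)+o(1)}$;*

*(c) if both nuisances are $r$-smooth, $\mathcal R_n\asymp(\log n)^{-2rH}$.*

*For $H\le1/2$, (a) and (b) also hold for the diffusions of Section 3.3 satisfying C2, with $X\in\mathcal Z$ and $\gamma\equiv1$.*

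In the window laws used in the proof, $1/4\le f\le3/4$ and the conditional outcome variance is bounded below. The slow rates are therefore not caused by poor overlap. The proof does use irregular laws for the history. The next result shows that the threshold does not depend on them.

**Theorem 3.** *Let $Z$ have a known centered Gaussian law with eigenvectors $e_j$ and eigenvalues $\theta_j\asymp j^{-1-2H}$. Consider laws with this marginal that satisfy C3 and C4 and have a conditional density $f$. For every $\epsilon>0$,*
$$\mathcal R_n\ge n^{-\frac{4H}{1+4H}-\epsilon},\qquad\inf_{\hat f}\sup_PP\Big\{\|\hat f-f\|_{L^2(db\otimes P_Z)}\ge n^{-\frac H{1+2H}-\epsilon}\Big\}\ge c .$$

The first bound excludes root-$n$ consistency for $H<1/4$. The second shows that the rate assumption A6 of Barnard et al. cannot hold uniformly for $H<1/2$, whichever density estimator is used.

## 6 Discussion

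For analytic nuisance functionals, the roughness of the curves decides whether a stochastic policy effect admits root-$n$ inference. More than a quarter of a derivative suffices, and continuous feedback does not raise this requirement. No finite number of nuisance derivatives can replace analyticity, by Theorem 2(c).

We have not settled whether the exact root-$n$ rate holds at $H=1/4$, or at $H=1/2$ with an unrestricted outcome. The results assume curves observed without error and known approximating spaces. The estimator was designed to establish what is attainable: its weights can be negative, it is expensive to compute, and we have not studied it numerically.

---

# Supplementary Materials

## S1 Theoretical results and proofs

Call $x\in\mathbb R^n$ *$(\alpha,L)$-approximable* if, for each $0\le j\le n$, it is within $L(j+1)^{-\alpha}$ in maximum norm of the span of the first $j$ features.

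### S1.1 Lemma 1

**Lemma 1.** *Under C1, with probability at least $1-\kappa n^{-3}$, the following hold for features built from any subset of the $n$ histories.*

*(a) If $F$ is analytic and $s=\lceil\ell/\sqrt{\log\ell}\rceil$, its vector of values is $(\alpha,n^{o(1)})$-approximable for each fixed $0\le\alpha<H$.*

*(b) If $F$ is $r$-smooth and $s=\lfloor c\ell\rfloor$ with $c$ small, that vector is $(1/4,\,C\ell^{-rH}n^{1/4})$-approximable.*

*Proof.* By C1 and a union bound, with the stated probability all histories lie in
$$\mathcal K=\{z:\operatorname{dist}(z,E_{J-1})\le\kappa J^{-H}(1+4\ell/J)\text{ for all }J\ge1\}.$$
Put $\epsilon=\ell s^{-1-H}$, which tends to zero in both cases.

*Clusters.* We cover $\mathcal K$ by the argument of Lorentz (1966). Let $2^p\le s$ and $\epsilon'=\ell2^{-p(1+H)}$. Take differences of nearest points in the spaces $E_{2^{p-i}-1}$. Up to an error $C\epsilon'$, each $z\in\mathcal K$ is then a sum of terms indexed by $0\le i<p$. The $i$th term lies in a fixed space of dimension at most $2^{p-i}$ and has norm at most $C\epsilon'2^{i(1+H)}$.

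Cover the $i$th ball at radius $2^{-i}\epsilon'$. The resulting cover of $\mathcal K$ has radius $C\epsilon'$ and log cardinality at most
$$\sum_i2^{p-i}\log(C2^{i(2+H)})\le C_12^p.$$
Taking the largest $p$ with $C_12^p\le s$ covers $\mathcal K$ by at most $e^s$ balls of radius $C\epsilon$.

If a subject is at distance $x$ from its center, then it and all the centers are pairwise at least $x$ apart. Two of these points share a ball, so $x\le2C\epsilon$.

*Counting.* Fix $\eta>0$. Summing $2^{-\text{degree}-(1+\eta)\text{depth}}$ over all monomials shows that the number of features of depth at most $d$ is at most
$$\lceil e^s\rceil2^s2^{(1+\eta)d}\prod_{l\ge0}\big(1-2^{-1-(1+\eta)l}\big)^{-2^ls}\le e^{C_\eta s}2^{(1+\eta)d}.\tag{S1}$$

*Approximation.* For $z\in\mathcal K$ we have $\|z-P_lz\|\le5\kappa\epsilon2^{-lH}$. If $z$ has center $z'$, then $z-z'=\sum_ly_l$, where $y_l=z^{[l]}-z'^{[l]}$ and $\|y_l\|\le C\epsilon2^{-lH}$.

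Expand $F$ about $z'$ to order $k-1$, with $k\le s$. The remainder is at most $(C\epsilon)^k$. On the cluster, the term $D^jF(z')[y_{l_1},\dots,y_{l_j}]/j!$ is a polynomial of degree at most $j$ and depth at most $\sum_il_i$. For any $0<H'<H$, the terms with $\sum_il_i>d$ sum in absolute value to at most
$$\kappa2^{-H'd}\sum_{j\ge1}\Big(C\epsilon\sum_{l\ge0}2^{-(H-H')l}\Big)^j\le C2^{-H'd}.$$
Thus features of depth at most $d$ approximate $F$ within
$$(C\epsilon)^k+C2^{-H'd}.\tag{S2}$$

For (a), take $k=s$. Then $(C\epsilon)^k$ is smaller than every power of $n^{-1}$, and $n_0=e^{C_\eta s}=n^{o(1)}$. Choose $H'$ and $\eta$ with $H'/(1+\eta)\ge\alpha$. By (S1) and (S2), the error from $j$ features is at most $C(j/n_0)^{-\alpha}$ for $n_0\le j\le n$. For $j<n_0$ use $|F|\le\kappa$.

For (b), take $k=r$, $\eta=1$ and $d=\lfloor(\log_2n)/8\rfloor$. For small $c$, at most $\sqrt n$ features give error $C\ell^{-rH}$. For $j<\sqrt n$ again use $|F|\le\kappa$. ∎

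### S1.2 Lemma 2

**Lemma 2.** *The matrix $M=M(w)$ is well defined and has diagonal $w$. Its block on a group with $\lambda_i=\lambda$ has operator norm at most $3\lambda$. With $\Theta=n^{-1}\sum_i\lambda_i^4$, we have $\|M^\circ\|_F^2\le36\tau n\Theta$.*

*If $x$ and $x'$ are $(\alpha,L)$- and $(\alpha',L')$-approximable, with $\alpha,\alpha'\ge0$ and $a=\alpha+\alpha'<3/4$, then*
$$|x^\top Mx'|\le CLL'\tau^{-1}n^{1-a}\Theta .$$
*If also $\alpha\ge1/8$, then $\|Mx\|^2\le CL^2\tau^{-1}n^{3/4}\Theta$.*

*Proof.* Consider one pass through steps 1–3 and put $p=\tau m/4$. Then $\Gamma$ dominates the identity, and
$$\log\det\Gamma=2\sum_{j\le p}\log(p/j)\le2p=\tau m/2.$$
Deleting $i$ multiplies $\det\Gamma_I$ by $\{(\Gamma_I)^{-1}\}_{ii}<e^{-\tau}$. Every principal minor is at least 1, so at most $m/2$ subjects are deleted. The size of $D$ therefore at least halves with each pass.

The eigenvalues of $R$ lie in $(0,1]$, and $R_{ii}\ge3/4$. Hence
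$$R_{ii}^2-\sum_{j\ne i}R_{ij}^2\ge2R_{ii}^2-R_{ii}\ge3/8 .$$
By diagonal dominance, $y$ exists and $\|y\|_\infty\le3\lambda$. This proves the claims on the diagonal and the operator norm. Also,
$$\|M_I^\circ\|_F\le\|M_I-\operatorname{diag}(y)\|_F\le6\lambda\|\mathrm{Id}-R\|_F\le6\lambda\sqrt{\tau|I|}.$$
Summing squares over blocks gives the Frobenius bound.

The identity $x_D^\top\Gamma^{-1}x_D=\max_u(2u^\top x_D-u^\top\Gamma u)$ gives
$$\|Rx_I\|^2\le x_I^\top Rx_I\le x_D^\top\Gamma^{-1}x_D.$$
Approximability then yields
$$x_D^\top\Gamma^{-1}x_D=\int_0^p\frac{2u}{p^2}\sum_{j>u}(q_j^\top x_D)^2\,du\le\int_0^p\frac{2u}{p^2}\,mL^2u^{-2\alpha}du\le4mL^2p^{-2\alpha}.$$
So the pass contributes at most $C\lambda LL'\tau^{-a}m^{1-a}$ to $|x^\top Mx'|$. Within a group, these contributions are bounded by a geometric series.

The group with $\lambda=2^l$ has at most $n\Theta16^{-l}$ members, and $\sum_l2^l16^{-l(1-a)}$ is finite. Since $\Theta\ge1$, the bilinear bound follows.

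For the last claim, reduce $\alpha$ to $1/8$. Each pass then contributes at most $C\lambda^2L^2\tau^{-1/4}m^{3/4}$ to $\|Mx\|^2$, and we sum in the same way. ∎

### S1.3 Lemma 3

**Lemma 3.** *Assume C2, and let the features at each $t_k$ depend only on the pooled observations up to $t_k$. Suppose that for each $k<K$, with probability at least $1-Cn^{-3}$, the vectors $b_{t_k}$ and $V_{t_k}$ are $(\alpha,L)$- and $(\alpha',L')$-approximable, where $\alpha+\alpha'<3/4$. Then $E\varphi^2\le C$, and the estimator (3) satisfies*
$$E\Big|\hat\mu-\mu-\frac1n\sum_i\varphi_i\Big|\le C\Big\{\sqrt{\Lambda/n}+LL'\tau^{-1}n^{-\alpha-\alpha'}+n^{-1}\Big\}$$
*for a number $\Lambda\le C$. If $\alpha,\alpha'\ge1/8$, then*
$$\Lambda\le C\{\tau+(L^2+L'^2)\tau^{-1}n^{-1/4}+n^{-1}\}.$$

*Proof.* Write $b_k,V_k,w_k$ for values at $t_k$, and $E_k$ for expectation given the pooled observations at $t_k$. Subjects are independent under $E_k$. Condition C2 gives $Ew_1^2\le e^\kappa$, and hence $E\varphi^2\le C$.

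*Step 1: one subject.* Decompose
$$U_{t_{k+1}}-U_{t_k}=\beta_k+\xi_k,\qquad V_{k+1}=\bar V_k+\nu_k,$$
where $\beta_k$ and $\bar V_k$ are the conditional means. Put $\sigma_k^2=E_k\nu_k^2$. Let $\rho_k\ge0$ be the stochastic exponential of $N$ over $(t_k,t_{k+1}]$. Then $|\beta_k|\le\kappa h$, and
$$E_k(\xi_k^2+\xi_k^4)\le Ch,\qquad E_k(\rho_k-1)^2\le Ch,\qquad E_k(\rho_k-1-\xi_k)^2\le Ch^2.\tag{S3}$$
Indeed, $\xi_k$ differs from the increment of $N$ by at most $2\kappa h$. The first bound follows from Burkholder's inequality and the bounded jumps. The other two follow from the Itô isometry.

We have $|V_k|\le1$ and $V_k=E_k(\rho_kV_{k+1})$. Define
$$r_k=\bar V_k+E_k(\xi_k\nu_k)-V_k,\qquad\zeta_k=\nu_k+\xi_k\nu_k-E_k(\xi_k\nu_k).$$
By (S3) and Cauchy–Schwarz,
$$|\bar V_k-V_k|\le C\sqrt h\,\sigma_k,\qquad|r_k|\le Ch\sigma_k,\qquad E_k\zeta_k^2\le2\sigma_k^2+Ch.$$
The first inequality implies $E_kV_{k+1}^2-V_k^2\ge\sigma_k^2/2-Ch$. Telescoping gives $E_j\sum_{k\ge j}\sigma_k^2\le C$ for every $j$. For any adapted sequence $x_k$, summation by parts against its running maximum therefore gives
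$$E\sum_kx_k^2(\sigma_k^2+\zeta_k^2)\le C\,E\max_kx_k^2.\tag{S4}$$

*Step 2: oracle weights.* Let $\tilde w_0=1$ and $\tilde w_{k+1}=\tilde w_k(1+\xi_k)$. Recall that $w_{k+1}=w_k\rho_k$. By (S3) and the inequalities of Gronwall and Doob,
$$E\max_k\tilde w_k^2\le C,\qquad E(\tilde w_k-w_k)^2\le Ch.$$
Define the centered variable $\varphi^h=V_0-\mu+\sum_k\tilde w_k\zeta_k$. Telescoping $\tilde w_kV_k$ shows that
$$\varphi^h=\tilde w_KY-\mu-\sum_k\tilde w_k\bar V_k\xi_k-\sum_k\tilde w_kr_k .$$
The last sum has second moment $O(h)$, by Cauchy–Schwarz and (S4). Moreover, $E(\tilde w_k\bar V_k-G_{t_k})^2\le Ch$ and $\sum_kE(G_{t_{k+1}}-G_{t_k})^2\le C$. By the Itô isometry, the other sum is therefore within $C\sqrt h$ of $\int G_-dN$ in $L^2$. Thus
$$E(\varphi^h-\varphi)^2\le Ch.\tag{S5}$$

*Step 3: moments of the estimated weights.* From now on, symbols denote vectors over subjects, and $M_k=M(\hat w_k)$. On a group of size $m$ and level $\lambda$, Lemma 2 bounds the norm of $M_k\beta_k$ by $Ch\lambda\sqrt m$. Each row of the block has norm at most $3\lambda$. Independence and (S3) then give
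$$E_k(M_k\xi_k)_i^2\le Ch\lambda^2,\qquad E_k(M_k\xi_k)_i^4\le Ch\lambda^4.$$
Use $(w+x)^4\le w^4+4w^3x+8w^2x^2+3x^4$ and $hm\le1$. The sum of fourth powers of the weights in the group increases in conditional mean by at most $Ch\lambda^4m$. Since $\lambda_i^4\le1+16\hat w_{k,i}^4$, Gronwall's inequality gives
$$\max_kE\Theta_k\le C,\tag{S6}$$
where $\Theta_k$ is the quantity of Lemma 2 for $\hat w_k$.

Define
$$\Lambda=\frac hn\sum_kE\big(\|M_k\beta_k/h\|^2+\|M_k\bar V_k\|^2+\|M_k^\circ\|_F^2\big).$$
By Lemma 2 and (S6), $\Lambda\le C$.

The difference $d_k=\hat w_k-\tilde w_k$ satisfies
$$d_{k+1}=d_k+d_k\odot\xi_k+M_k^\circ\xi_k+M_k\beta_k.$$
Apply Doob's inequality to the two martingale terms and Cauchy–Schwarz to the last term. This gives
$$\sum_iE\max_{k\le j}d_{k,i}^2\le Ch\sum_{k<j}E\|d_k\|^2+Cn\Lambda .$$
By Gronwall's inequality, the left side is at most $Cn\Lambda$. Hence (S4) gives
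$$E\Big(\sum_kd_k^\top\zeta_k\Big)^2\le Cn\Lambda.\tag{S7}$$

*Step 4: an exact decomposition.* Because $M_k$ is symmetric with diagonal $\hat w_k$,
$$\begin{aligned}\hat w_{k+1}^\top V_{k+1}-\hat w_k^\top V_k={}&\hat w_k^\top\zeta_k+\hat w_k^\top r_k+\bar V_k^\top M_k\beta_k\\&+\{\nu_k^\top M_k\beta_k+\bar V_k^\top M_k\xi_k+\nu_k^\top M_k^\circ\xi_k\}.\end{aligned}$$
By independence across subjects, the expression in braces has conditional mean zero. Its conditional second moment is at most
$$C\big(\|M_k\beta_k\|^2+h\|M_k\bar V_k\|^2+h\|M_k^\circ\|_F^2\big).$$
Its sum over $k$ therefore has second moment at most $Cn\Lambda$. Step 1 and (S6) also give $\sum_kE|\hat w_k^\top r_k|\le Cn\sqrt h=C$.

Sum the decomposition over $k$, and use $V_K=Y$, (S5) and (S7). We obtain
$$E\Big|n(\hat\mu-\mu)-\sum_i\varphi_i\Big|\le C\sqrt{n\Lambda}+C+\sum_kE|\bar V_k^\top M_k\beta_k|.\tag{S8}$$

*Step 5: approximation.* We have $\|\bar V_k-V_k\|_\infty\le C\sqrt h$, and C2 gives
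$$h\sum_kE\|\beta_k/h-b_k\|^2\le\kappa nh.$$
Also $\|M_kx\|^2\le9\sum_i\lambda_i^2x_i^2$ for every $x$. Cauchy–Schwarz, the boundedness of $\beta_k/h-b_k$, and (S6) now bound each of
$$\sum_kE|\bar V_k^\top M_k\beta_k-hV_k^\top M_kb_k|,\qquad h\sum_kE\big\{\|M_k(\beta_k/h-b_k)\|^2+\|M_k(\bar V_k-V_k)\|^2\big\}$$
by $Cn\sqrt h=C$.

It remains to bound $|V_k^\top M_kb_k|$, $\|M_kb_k\|^2$ and $\|M_kV_k\|^2$. Where approximability holds, use Lemma 2 and (S6). Elsewhere each is at most $Cn\Theta_k^{1/2}$, whose expectation on that event is $O(n^{-1/2})$. Substitution in (S8) and in the definition of $\Lambda$ proves the lemma. ∎

### S1.4 Theorem 1

*Continuous-time policies.* Combine Lemmas 1 and 3.

For (a), take $\alpha=\alpha'<\min(H,3/8)$, with $L,L'=n^{o(1)}$. If $H>1/4$, choose $\alpha>1/4$. Then the bias term is $o(n^{-1/2})$ and $\Lambda\to0$.

For (b), give the analytic nuisance any exponent below $\min(H,3/4)$. The other nuisance is bounded, and hence $(0,\kappa)$-approximable.

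For (c), use Lemma 1(b) for both nuisances.

*Window policies.* Let the filtration reveal exits as they occur. For remaining subjects, let it also reveal $Z_j$ at time $(j-1)/S$ and $Y$ at time 1. Earlier survival probabilities are functions of $Z_j$. So conditioning on survival to $(j-1)/S$ does not change the law of the later data given $Z_j$.

At time $t=(j-1+u)/S$ with $0\le u<1$, a remaining subject therefore has
$$b_t=-\frac{S(1-\pi_j)}{1-u+u\pi_j}.$$
Integrating this hazard gives $\mathcal E(N)_{j/S}=\prod_{i\le j}\iota_i/\pi_i$. Backward induction then gives $V_t=v_j$ for remaining subjects. After exit, $b_t=V_t=0$.

Condition C2 holds. Indeed, $b$ is bounded, Lipschitz between jumps, and has at most $S+1$ jumps, while $\Delta N\in\{0,-1\}$. The displayed function inherits the smoothness of $\pi_j$. Lemma 1 applies to the remaining subjects, and the approximation is exact on the others.

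Lemma 3 thus applies to each repetition. The estimand is that of (1), and the influence function is that of (1) with $g_j$ replaced by $\iota_j$ in the weights. Its conditional mean given the data is $\varphi$. After averaging $n$ repetitions, the linear term differs from $n^{-1}\sum_i\varphi_i$ by $O(n^{-1})$ in $L^2$. The remainder bound is preserved by the triangle inequality.

*Efficiency.* Consider the path $(1+\epsilon a)P$, with $a$ bounded and centered. It suffices to show that the derivative of $\mu$ at zero is $E(a\varphi)$.

For windows, $\dot\pi_j=E\{a(g_j-\pi_j)\mid Z_j\}$ and $E(w_SY\mid Z_j)=w_{j-1}v_j$. Hence
$$\dot\mu=E(aw_SY)-\sum_jE(w_{j-1}v_j\dot\pi_j/\pi_j)=E(a\varphi).$$

In continuous time, put $a_t=E(a\mid\mathcal F_t)$. By Girsanov's theorem, the perturbed weight is
$$w_1\exp\Big\{-\epsilon\int_0^1\frac{d\langle N,a\rangle_t}{1+\epsilon a_{t-}}\Big\}.$$
The total variation of $\langle N,a\rangle$ is at most $(\kappa\langle a\rangle_1)^{1/2}$. The bracket of a bounded martingale has an exponential tail, so we may differentiate under the expectation. This gives
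$$\dot\mu=E(aG_1)-E\int_0^1G_{t-}\,d\langle N,a\rangle_t=E(a\varphi).\qquad∎$$

### S1.5 Proposition 1

The path $\Xi$ is Brownian motion plus a uniformly Lipschitz function vanishing at zero. In the Karhunen–Loève basis of Brownian motion, the first part satisfies C1 with exponent $1/2$, and the second has approximation error $O(J^{-1})$.

Restrict this basis to $[0,t]$. Allot a third of the dimensions to it, a third to $X$, and, once $J\ge3d$, $d$ dimensions to $\Xi_t$. Since $\Xi_t$ has Gaussian tails, this proves C1 for $Z_t$ after enlarging $\kappa$.

Here $b_t$ is $\gamma_t$ times the first coordinate of $c_t(Z_t)$, which gives C3. Condition C2 follows from the Lipschitz bounds and $E\|Z_t-Z_u\|^2\le C|t-u|$.

Let $\tilde c$ be $c$ with $\gamma$ added to its first coordinate. Let $Z_u^z$ be the history obtained by continuing $z$ from time $t$ with Brownian increments. It is affine in $z$, with linear part of norm at most 2. Girsanov's theorem gives
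$$V_t(z)=E\Big[m(Z_1^z)\exp\Big\{\int_t^1\tilde c_u(Z_u^z)^\top dW_u-\frac12\int_t^1\tilde c_u(Z_u^z)^\top\tilde c_u(Z_u^z)\,du\Big\}\Big].$$
On a tube of half the original width, the integrands are bounded and holomorphic in $z$. The exponent is therefore holomorphic into every $L^p$ with $p<\infty$, and its exponential has uniformly bounded moments of each order. So $V_t$ is bounded and holomorphic on that tube, which gives C4. ∎

### S1.6 Theorem 2

*Step 1: a family of laws.* Under a reference law $P_0$, let $Y$ be a uniform sign independent of the treatment. For the window policy, let $B$ be uniform on $[-1,1]$. For the diffusion policy, let $A$ be Brownian motion, put $B=\sin A_1$, and write $Z$ for the baseline curve $X$.

Given $|F_1|,|F_2|\le1/4$, let the treatment and outcome have conditional density
$$1+F_1(z)B+F_2(z)Y\tag{S9}$$
with respect to $P_0$, given $Z=z$. The outcome regression is $F_2/(1+F_1B)$. For both policies,
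$$\mu=E[F_2(Z)\Psi\{F_1(Z)\}],\qquad\Psi(x)=1-\varrho x+O(x^2),\qquad\varrho\ne0.\tag{S10}$$

For the window policy, $\Psi(x)=1/(1+\varrho x)$ with $\varrho=E_0(Be^{\delta B})/E_0(e^{\delta B})$. For the diffusion, when $F_1(Z)=x$ the drift is
$$\frac{xe^{-(1-t)/2}\cos A_t}{1+xe^{-(1-t)/2}\sin A_t},$$
which is at most $2|x|$ in absolute value. Under the policy, $A_1$ is within $2|x|$ of $W_1+1$. So $\varrho=e^{-1/2}\sin1$.

Suppose $F_1$ and $F_2$ are holomorphic and bounded by $1/8$ on the unit tube. Then C3 and C4 hold, by direct inspection for windows and by Proposition 1 for diffusions. Conditions C2 and C3 need this only of $F_1$. For windows, $r$-smooth $F_1$ and $F_2$ give $r$-smooth nuisances.

Taking $F_1=0$ and $F_2=\pm n^{-1/2}$, Le Cam's two-point method gives $\mathcal R_n\ge cn^{-1/2}$ in every case.

*Step 2: interpolation implies a lower bound.* Let $\epsilon_1\to0$ with $\epsilon_1\ge n^{-1/2+c}$, and let $0<\epsilon_2\le1/4$. Suppose there are at least $Cn\ell$ points $z_j$, for a large enough constant $C$, such that every law on them satisfies C1. Suppose also that for $i=1,2$ and all but a fraction $o(1)$ of sign vectors $\omega$, the model allows a function $F_i$ with $F_i(z_j)=\epsilon_i\omega_j$. We claim that
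$$\mathcal R_n\ge c\epsilon_1\epsilon_2.\tag{S11}$$
The proof combines the shared signs of Robins et al. (2009) with moment matching as in Wu and Yang (2016) and Zeng et al. (2024).

Let $d=\lceil2\ell\rceil$ and $\bar\lambda=d/(2e^2)$. Let $q$ be a polynomial of degree at most $d$ that is bounded by 1 on $[\bar\lambda/d^2,\bar\lambda]$. The extremal property of Chebyshev polynomials gives
$$|q(0)|\le\cosh\{2d\operatorname{artanh}(1/d)\}\le5.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on that interval with total variation at most 5, total mass 1, and vanishing moments of orders $1,\dots,d$.

Draw $\lambda$ from the law proportional to $\lambda^{-1}|\nu|(d\lambda)$, and let $\chi=(d\nu/d|\nu|)(\lambda)\in\{-1,1\}$. Then
$$E(\chi\lambda)\ge E(\lambda)/5,\qquad E(\chi\lambda^m)=0\quad(2\le m\le d+1).$$
Use $J=\lceil2n/E\lambda\rceil\le Cn\ell$ of the points. Draw independent copies $(\lambda_j,\chi_j)$ and independent uniform signs $\omega_j$, and put $T=\sum_j\lambda_j$. Under hypothesis $\pm$, set
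$$P(Z=z_j)=\lambda_j/T,\qquad F_1(z_j)=\epsilon_1\omega_j,\qquad F_2(z_j)=\pm\epsilon_2\chi_j\omega_j.$$
Both sign vectors are uniform, so the law belongs to the model with probability $1-o(1)$.

We have $T/(2n)\to1$ in probability. By (S10), $T\mu$ has mean
$$\pm\tfrac12\epsilon_2JE(\chi\lambda)\{\Psi(\epsilon_1)-\Psi(-\epsilon_1)\},$$
whose magnitude is at least $cn\epsilon_1\epsilon_2$. Its standard deviation is $O(\epsilon_2\sqrt{n\ell})$, which is of smaller order. So with probability $1-o(1)$, $|\mu|\ge c\epsilon_1\epsilon_2$ and the sign of $\mu$ identifies the hypothesis.

Now observe a $\operatorname{Poisson}(\lambda_j)$ number of subjects at each $z_j$. With probability $1-o(1)$ there are at least $n$ in total. Given the parameters and the total, $n$ of them in random order form an independent sample from the law above.

Under each hypothesis, the data at different points are independent. With zero or one subject at a point, averaging (S9) over $\omega_j$ gives the same law under both hypotheses. For larger counts, changing the hypothesis amounts to changing the sign of $\chi_j$. The total variation distance at one point is therefore at most
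$$\sum_{k\ge2}\frac{|E(\chi e^{-\lambda}\lambda^k)|}{k!}\le\sum_{m>d+1}\frac{(2\bar\lambda)^m}{m!}\le e^{-d}.$$
Since $Je^{-d}\to0$, the two error probabilities of any test sum to at least $1-o(1)$. An estimator with risk below a small multiple of $\epsilon_1\epsilon_2$ would contradict this through its sign, by Markov's inequality. This proves (S11).

*Step 3: analytic interpolation.* Fix an integer $k$. For signs indexed by $\mathbf j\in\{1,\dots,p\}^k$, define
$$F_\omega(z)=c_kp^{-1/2}e^{-\|z\|^2}\sum_{\mathbf j}\omega_{\mathbf j}\prod_{i=1}^k\langle z,e_{ip+j_i}\rangle.\tag{S12}$$
We bound the underlying $k$-linear form by the Kahane–Salem–Zygmund argument (Kahane, 1985). At fixed unit vectors, its absolute value exceeds $x$ with probability at most $2e^{-x^2/2}$. Its norm is at most twice its maximum over a product of $1/(2k)$-nets, which has at most $(1+4k)^{kp}$ points. So its norm is at most $C_k\sqrt p$ on a set $\Omega$ of signs with probability at least $1-e^{-p}$.

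On the unit tube, the holomorphic extension of $e^{-\|z\|^2}$ has modulus at most $e^{1-\|\operatorname{Re}z\|^2}$. For small $c_k$, every $F_\omega$ with $\omega\in\Omega$ is therefore bounded by $1/8$ on the tube.

Take the $p^k$ points
$$z_{\mathbf j}=k^{-1/2}\{(k+1)p\}^{-H}\sum_{i=1}^ke_{ip+j_i}.$$
They lie in $E_{(k+1)p}$ and have norm $\{(k+1)p\}^{-H}$, so every law on them satisfies C1. Moreover, $F_\omega(z_{\mathbf j})=\epsilon\omega_{\mathbf j}$ with $\epsilon\asymp p^{-1/2-kH}$. Choosing $p=\lceil(Cn\ell)^{1/k}\rceil$ gives
$$\epsilon\asymp(n\ell)^{-H-1/(2k)}.$$

For $H<1/2$ and large $k$, apply (S11) with $\epsilon_1=\epsilon$. Use $\epsilon_2=\epsilon$ for (a) and $\epsilon_2=1/4$ for (b). Since $k$ is arbitrary, this and the bound $cn^{-1/2}$ prove both lower bounds. For $H\ge1/2$, the bound $cn^{-1/2}$ suffices.

*Step 4: finite smoothness.* Let $p=\lceil16\ell\rceil$. By Hoeffding's inequality and greedy packing, there are $n^2$ vectors in $\{-1,1\}^p$ at mutual Hamming distance at least $p/4$. Scaling by $p^{-H-1/2}$ gives points $z_j\in E_p$ with norm $p^{-H}$ and mutual distances at least $p^{-H}$.

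Let $\phi$ be smooth, with $\phi(0)=1$ and $\phi=0$ on $[1/5,\infty)$. The function
$$cp^{-rH}\sum_j\omega_j\phi(p^{2H}\|z-z_j\|^2)$$
is $r$-smooth for every $\omega$, because its terms have disjoint supports. So (S11) gives $\mathcal R_n\ge c\ell^{-2rH}$.

The upper bounds in all three cases follow from Theorem 1. ∎

### S1.7 Theorem 3

Use (S9) with $F_1=F_2=F_\omega$ from (S12), for $\omega\in\Omega$. By symmetry of the Gaussian coordinates, the $p^k$ summands of $F_\omega(Z)$ are centered and orthogonal. Their squared norms are
$$a_{\mathbf j}=\frac{c_k^2}p\prod_{l\ge1}(1+4\theta_l)^{-1/2}\prod_{i=1}^k\frac{\theta_{ip+j_i}}{1+4\theta_{ip+j_i}}\asymp p^{-1-(1+2H)k}.$$
Since $EF_\omega=0$,
$$|\mu|=|\varrho|\,E\frac{F_\omega^2}{1+\varrho F_\omega}\asymp p^{-1-2Hk}.$$
The null law $F_1=F_2=0$ has $\mu=0$.

*The effect.* Mix uniformly over $\Omega$, which contains at least half of all sign vectors. Since $E_0(B+Y)^2=4/3$, the likelihood ratio of the mixture has second moment under the null at most
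$$4E_{\omega,\omega'}\exp\Big(\frac{4n}3\sum_{\mathbf j}a_{\mathbf j}\omega_{\mathbf j}\omega'_{\mathbf j}\Big)\le4\exp\{Cn^2p^{-2-(1+4H)k}\},$$
where $\omega$ and $\omega'$ are independent and uniform on the full cube. This is bounded when $p^{2+(1+4H)k}\asymp n^2$. The two error probabilities of any test then have a sum bounded away from zero. Hence
$$\mathcal R_n\ge cn^{-2(1+2Hk)/\{2+(1+4H)k\}}.$$
The exponent tends to $-4H/(1+4H)$ as $k\to\infty$.

*The density.* Here $f_\omega(b\mid z)=\{1+bF_\omega(z)\}/2$. Greedy packing gives at least $\tfrac12\exp(p^k/8)$ elements of $\Omega$ at mutual Hamming distance at least $p^k/4$. Their densities are separated in squared $L^2$ distance by $cp^{-1-2Hk}$.

Each $n$-sample law has Kullback–Leibler divergence at most $Cnp^{-1-2Hk}$ from the null. This is a small multiple of $p^k$ when $p^{1+(1+2H)k}$ is a large constant multiple of $n$. Fano's inequality (Tsybakov, 2009, Chapter 2) then gives an error of at least
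$$cn^{-(1+2Hk)/\{2+2(1+2H)k\}}$$
with probability bounded away from zero. The exponent tends to $-H/(1+2H)$ as $k\to\infty$. ∎
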